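# The Value of Lookahead in Capacity-Constrained Data Offloading for Fog Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network-aware distributed learning, fog devices process, offload or discard data according to a schedule optimized over the whole training period. We study how much of this optimum survives when a central planner has exact forecasts for only $W$ slots. Suppose the discard cost is linear and at most $f$ per datapoint, and processing costs are independent across devices and slots. We show that planning over overlapping windows loses $O(\omega/W)$ per datapoint in expectation. This holds on every network fixed in advance, whatever its size, dynamics, link costs and capacities. Here $\omega$ is the length of the longest interval in $[0,f]$ on which a cost distribution function is positive and grows by a factor of at most $1+1/W$. For i.i.d. costs satisfying a mild condition at the bottom of their support, we prove a lower bound that matches up to a distribution-dependent constant. For uniform costs, the optimal worst-case loss is $\Theta(1/W^2)$ if $f$ lies within the cost range and $\Theta(1/W)$ if it exceeds that range. Other distributions give every exponent in between. For a convex error cost, with positive arrivals and no processing capacities, the optimal competitive ratio is $1+\Theta(1/W^2)$.

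## I. Introduction

Vehicles, headsets and factory sensors often generate training data faster than they can process it. Fog computing lets them share this work. Wang et al. [1] brought such sharing into federated learning: in each time slot, a device processes, offloads or discards its data. These choices minimize processing, transfer and error costs under device and link capacities.

That optimization takes the parameters of the whole training period as input. When the error cost is linear and capacities do not bind, seeing the next slot suffices [1, Theorem 3]. Capacities change this. Offloaded data is processed one slot later, when it can displace the receiver's own data, which is then offloaded in turn. A single decision can thus propagate through the entire period. The authors of [1] estimate unknown parameters by time averages in their experiments, and suggest prediction as future work.

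This leads us to ask: *How close to the optimal schedule can a fog network get if it sees only $W$ slots ahead?* Solving disjoint windows separately gives up at most one slot of data per window, a loss of order $1/W$. We show that the best possible rate depends on the distribution of processing costs, and ranges from $1/W$ to $1/W^2$.

### A. Prediction in Fog Environments

The applications in [1] present two kinds of uncertainty.

**Mobile networks**, such as connected vehicles, have changing links, arrivals and priorities. A guarantee for them should assume no particular model of this change, and should not deteriorate as devices are added.

**Static installations**, such as factories, may know everything except the future cost of computing. A lower bound for them should rely on this uncertainty alone.

### B. Outline and Summary of Contributions

Section II reviews related work, and Section III defines the model. Our results assume exact forecasts within the window. The first three concern linear discard costs and independent processing costs.

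**An upper bound for every network** (Section IV-A). We bound the loss of overlapping windows by a single statistic of the cost distributions (Theorem 1). To our knowledge, this gives the first $o(1/W)$ guarantee for this problem that is uniform over networks.

**Lower bounds** (Section IV-B). We turn each nearly empty interval of a cost distribution into a hard network (Theorem 2). For uniform costs, two static devices already force a loss of order $1/W^2$ (Theorem 3).

**Optimal rates** (Section IV-C). For i.i.d. costs that are regular at the bottom of their support, the bounds match in order (Corollary 1).

**The convex error model** (Section IV-D). With positive arrivals and no processing capacities, an inverse-square rate is optimal even for adversarial costs (Theorem 4).

## II. Related Work

We relate our results to (i) online optimization with predictions and (ii) the sensitivity of network optimization problems.

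### A. Online Optimization with Predictions

Averaging fixed horizon control [2] and its synchronized variant [3] are $1+O(1/W)$-competitive for classes of problems with switching costs. Batching has a guarantee of the same order for matching with a fixed deadline [4]. Exponential rates are known for smooth, strongly convex costs [5], and for predictive control under curvature and controllability assumptions, with further conditions on active constraints [6]. Lookahead has also been analyzed for particular queueing systems [7], [8].

Our policy is an instance of committed horizon control [9], and we do not claim it as new. Our contribution is to determine its rate, and that of the best policy, on a linear program with no curvature and arbitrary degeneracy.

### B. Sensitivity and Random Costs

Random costs can make distant decisions nearly independent on sparse graphs [10], [11]. Our networks have unbounded degree and arbitrary link costs, so we bound changes in optimal values and do not try to show that decisions decorrelate.

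The proof borrows three ideas. Capacities on the same side of a transportation problem are substitutes [12], [13]. A participant's marginal contribution is an integral of its allocation over its cost, as in auction theory [14]. The comparison of extreme boundary conditions under a random field comes from statistical physics [15]. The new step is an exchange inequality (Lemma 2) that bounds the cost of joining two schedules by marginal contributions of single processors.

## III. Model and Optimization Formulation

### A. Fog System Model

We write problem (5)–(9) of [1] as a flow problem. There are $n$ devices and $T$ slots. Each device in each slot gives two nodes:

- a *source* $v$, with $D_v\ge0$ datapoints and discard cost $f_v\in[0,f]$, where $f>0$ is fixed;
- a *processor* $j$, with capacity $C_j$ and cost $c_j\ge0$ per datapoint.

A source has a free, uncapacitated edge to its own processor. For each outgoing link, it has an edge $e$ to the receiver's processor in the next slot, with cost $c_e\ge0$ and capacity $C_e$. No data is offloaded in the last slot. The *slot of an edge* is the slot of its processor.

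For edge flows $x$, let $S_v(x)$ be the total leaving $v$ and $G_j(x)$ the load entering $j$. A *schedule* satisfies $0\le x_e\le C_e$, $S_v(x)\le D_v$ and $G_j(x)\le C_j$. Its cost is

$$J(x)=\sum_{e=(v,j)}(c_e+c_j)x_e+\sum_v f_v\big(D_v-S_v(x)\big).\tag{1}$$

A *network* specifies all parameters except the $c_j$. These parameters may vary arbitrarily over devices and time. Once the network is fixed, the $c_j$ are drawn independently with distribution functions $F_j$.

### B. Lookahead Model

A *$W$-lookahead policy* produces a schedule in which the flows leaving sources in slot $t$ depend only on parameters and costs up to slot $t+W$. It may be randomized and may know $n$, $T$ and the $F_j$. Its *loss* is

$$\mathbb E[J(x)-J(x^*)]/D_{\rm tot},$$

where $x^*$ is optimal in hindsight and $D_{\rm tot}=\sum_vD_v$. When every $F_j$ equals $F$, let $R_F(W)$ be the infimum over policies of the supremum of the loss over networks.

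Let $c\sim F$. An interval $(a,b)\subseteq[0,f]$ is an *$\epsilon$-gap* of $F$ if

$$F(a)>0\quad\text{and}\quad \Pr(a<c<b)\le\epsilon F(a).$$

Let $\omega_F(\epsilon)$ be the supremum of the lengths of $\epsilon$-gaps, or zero if there are none. Across a gap, paying more buys little additional capacity.

### C. Planning with Overlapping Windows

Let $W\ge4$ and $L=\lfloor W/4\rfloor$. Choose a shift $\sigma$ uniformly from $\{0,\dots,L-1\}$. Starting at slot $1-\sigma$, divide time into *epochs* of $2L$ slots, each made of two *blocks* of $L$ slots. Slots outside $1,\dots,T$ are empty.

*Plan $k$* is a cheapest schedule that keeps the flows already fixed in epochs before $k$ and has no flow after epoch $k+1$. The *overlapping policy* computes plan $k$ just before epoch $k$ and fixes only its flows in epoch $k$.

This uses lookahead $4L\le W$ and no knowledge of the $F_j$. Averaging the schedules over $\sigma$ gives a deterministic policy with the same loss.

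## IV. Lookahead Analysis

### A. Upper Bound for General Networks

**Theorem 1 (Loss with overlapping windows).** *Let $W\ge4$ and $\omega=\max_j\omega_{F_j}(1/W)$. On every network with cost (1) and independent processing costs, the overlapping policy has loss at most*

$$\frac{L+1+2W}{L^2}\,\omega\ \le\ \frac{112\,\omega}{W}.$$

*Proof.* See Appendix A. We join each plan to a good future schedule inside the epoch that the plan does not fix. The cost of joining is controlled by how much processors' marginal contributions depend on the flows at the ends of a block. The cost distribution limits this dependence. ∎

For example, suppose an adversary chooses all processing costs, and each is then independently redrawn from $U(0,f)$ with probability $\kappa$. Then $\omega\le f/(\kappa W)$, so the loss is $O(f/(\kappa W^2))$. Costs that are drawn once and stay constant over time are not independent across slots. For them, conditioning on the costs gives only $O(f/W)$.

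The overlap matters. Take two devices with free links, unit arrivals, no capacity limits, $U(0,1)$ costs and $f_v=1$. If whole plans are executed, data in the last slot of each plan costs $1/2$ on average, against $1/3$ in the optimum. Averaging over shifts does not reduce this loss of order $1/W$.

### B. Lower Bounds

#### 1) General cost distributions

**Theorem 2 (Loss forced by a gap).** *If $W\ge4$ and $(a,b)$ is a $(1/W)$-gap of $F$, then*

$$R_F(W)\ge\frac{F(a)^2\,(b-a)}{72\,W}.$$

*The bound is approached on large, fully connected networks with free links and $W+2$ slots.*

*Proof.* See Appendix B. The first slot can discard data at a price in the middle of the gap. Whether it should do so depends on a discard cost just beyond the window. The intervening slots have too little moderately priced capacity to correct a wrong choice. ∎

#### 2) Static networks

Theorem 2 hides one network parameter from the policy. The next construction hides only processing costs.

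**Theorem 3 (Loss on a known static ring).** *Let $W\ge1$, $N=3W+1$ and $T>N$. Take a directed ring of $n\ge2$ devices with free, uncapacitated links, $D_v=f_v=1$, $C_j=1+1/N$ and i.i.d. $U(0,1)$ processing costs. Every $W$-lookahead policy, even one that knows this network, has loss at least*

$$\frac{1-N/T}{120\,(W+1)^2}.$$

*Proof.* See Appendix C, which reduces the placement of idle capacity to a stopping problem. ∎

Thus no fixed lookahead extends the exact rule of [1, Theorem 3] to all capacitated networks, even when every device can process all of its own data.

### C. Optimal Rates

**Corollary 1 (Minimax loss).** *Suppose the smallest point $c_0$ of the support of $F$ satisfies $c_0<f$. Then $R_F(W)=\Omega(1/W^2)$. Suppose also that either $F(c_0)>0$, or $F$ has a density with $F'\ge\kappa F$ on some interval $(c_0,a_1)$, where $\kappa>0$. Then, as $W\to\infty$,*

$$R_F(W)=\Theta\!\left(\frac{\omega_F(1/W)}{W}\right).$$

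*The constants in the lower bounds depend on $F$ and $f$.*

*Proof.* Fix $a_0\in(c_0,f)$, with $a_0<a_1$ in the density case. Split $(a_0,f)$ at quantiles into at most $\lceil W/F(a_0)\rceil$ open intervals, each of probability at most $F(a_0)/W$. The longest is a $(1/W)$-gap of length $\Omega(1/W)$, so Theorem 2 gives the first claim.

By Theorem 1, it remains to show that $(b-a)/W=O(R_F(W))$ uniformly over $(1/W)$-gaps. Theorem 2 gives this if $F(c_0)>0$ or $a\ge a_0$. Otherwise, integrating $F'/F$ gives $\kappa(\min\{b,a_1\}-a)\le1/W$. For large $W$ this forces $b-a\le1/(\kappa W)$, and the first claim applies. ∎

| Processing cost | $\omega_F(1/W)$ | $R_F(W)$ |
|---|---|---|
| $U(0,\bar c)$ with $f\le\bar c$ | $f/(W+1)$ | $\Theta(W^{-2})$ |
| $U(0,\bar c)$ with $f>\bar c$ | $f-\bar c+\bar c/(W+1)$ | $\Theta(W^{-1})$ |
| Exponential | $\Theta(W^{-1})$ | $\Theta(W^{-2})$ |
| $F(s)=1-(1-s)^\alpha$, $\alpha\ge1$, $f=1$ | $(W+1)^{-1/\alpha}$ | $\Theta(W^{-1-1/\alpha})$ |
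| Finitely many values, at least one below $f$ | $\Theta(1)$ | $\Theta(W^{-1})$ |

*Table I: Optimal worst-case loss per datapoint for i.i.d. costs.*

The first two rows show a threshold for the uniform distribution used in [1]. Loss $\varepsilon$ requires lookahead $\Theta(\varepsilon^{-1/2})$ when discarding costs no more than the most expensive processor. If discarding can cost more, it requires $\Theta(\varepsilon^{-1})$.

### D. Convex Error Costs

The second error model of [1] replaces the last sum in (1) by $\sum_jf_j/\sqrt{G_j(x)}$, with $f_j>0$. In this model, plan $k$ minimizes only the terms belonging to epochs $k$ and $k+1$.

**Theorem 4 (Competitive ratio with convex error).** *Suppose all $D_v>0$ and all $C_j=\infty$. For $W\ge4$, arbitrary nonnegative costs and arbitrary link capacities, the overlapping policy costs at most*

$$\frac1{2\cos(\pi/(4L))-1}=1+\frac{\pi^2+o(1)}{W^2}$$

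*times the optimum. No $W$-lookahead policy guarantees an expected ratio below $1+3/(512(W+1)^2)$.*

*Proof.* See Appendix D. The upper bound blends schedules with squared sine and cosine weights, a device borrowed from IMS localization in spectral theory [16]. ∎

## V. Conclusion and Future Work

For linear discard costs and i.i.d. processing costs as in Corollary 1, we determined the order of the best worst-case loss with limited lookahead. It is set by the gaps of the cost distribution, and overlapping windows attain it without knowing that distribution.

Three questions remain. First, Theorems 1 and 2 differ by the factor $F(a)^2$, so their constants do not match uniformly over distributions. Second, Theorem 4 does not cover processing capacities. Third, our planner is centralized and its forecasts are exact, and the corresponding rates for distributed planners and noisy forecasts are not addressed here.

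## Appendix

### A. Proof of Theorem 1

Minimizing (1) is equivalent to maximizing the *saving*

$$U(x)=\sum_{e=(v,j)}(f_v-c_e-c_j)x_e.$$

We replace any infinite $C_j$ by $D_{\rm tot}$, and write $C$ for the vector of processor capacities.

**Transfers.** Given flows $x,x'$, direct an edge towards its processor if $x'_e>x_e$, and towards its source if $x'_e<x_e$. By flow decomposition [17], $x'-x$ is a positively weighted sum of directed simple paths and cycles. Each path starts at a source with $S_v(x')>S_v(x)$ or at a processor with $G_j(x')<G_j(x)$. It ends at a node where the corresponding inequality is reversed.

To *transfer* a part $p$ of this sum is to replace $(x,x')$ by $(x+p,x'-p)$. This preserves the total saving and keeps each edge flow between its two original values. Suppose $p$ consists of whole paths and cycles, possibly with reduced weights. Then node totals change only at the endpoints of those paths, and also stay between their two original values.

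**Blocks.** A block $H=\{t+1,\dots,t+L\}$ is fed by the sources in slots $t,\dots,t+L$. Let $D_H$ be their total data. Those in slots $t$ and $t+L$ are *boundary sources*, with total data $B_H$. Only they can also have edges outside $H$.

Let $V(d,q)$ be the largest saving on the edges of $H$, given supplies $d$ and processor capacities $q$. Let $d^+$ be the full supplies, and let $d^-$ be the same vector with the boundary entries set to zero. Write $\mathbf 1_j$ for a unit vector.

The first lemma is classical in substance [12], [13].

**Lemma 1 (Substitution and stability).**

*(a) If $d\ge d'$, $q\le q'$ and $z\ge0$, then*

$$V(d',q'+z\mathbf 1_j)-V(d',q')\le V(d,q+z\mathbf 1_j)-V(d,q).$$

*(b) There are optimal flows $x^\pm$ for $(d^\pm,C)$ with $\sum_j|G_j(x^+)-G_j(x^-)|\le B_H$.*

*Proof.* (a) Let $x$ be optimal for $(d,q)$ and $x'$ for $(d',q'+z\mathbf 1_j)$. Put $\xi=(G_j(x')-q'_j)^+\le z$. Since $G_j(x)\le q'_j$, the paths ending at $j$ have total weight at least $\xi$. Transfer weight $\xi$ of them.

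At a starting source, both new totals are at most $S_v(x')\le d'_v\le d_v$. At a starting processor $i$, both are at most $G_i(x)\le q_i\le q'_i$. The new flows are therefore feasible for $(d,q+z\mathbf 1_j)$ and $(d',q')$, which proves (a).

(b) Let $x,x'$ be optimal for $(d^-,C)$ and $(d^+,C)$. No path ends at a boundary source, because $x$ sends nothing from one. Let $p$ consist of all cycles and all paths not starting at boundary sources. Transferring $p$ keeps both flows feasible, and hence optimal.

Take $x^-=x+p$ and $x^+=x'$. They differ by paths of total weight at most $B_H$, each of which changes at most one processor load. ∎

For a processor $j$ in $H$ and $0\le z\le C_j$, define

$$\mu_j^\pm(z)=V(d^\pm,C)-V(d^\pm,C-z\mathbf 1_j),\qquad \Delta_j=\mu_j^+(C_j)-\mu_j^-(C_j).$$

Put $\Delta_H=\sum_j\Delta_j$. Applying Lemma 1(a) to the capacity ranges $[C_j-z,C_j]$ and $[0,C_j-z]$ gives

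$$0\le\mu_j^+(z)-\mu_j^-(z)\le\Delta_j.\tag{2}$$

**Lemma 2 (Exchanging futures).** *Let $I$ be an epoch with blocks $H_1,H_2$, and let $x,x'$ be any schedules. There are schedules $y,y'$ with $(y,y')=(x,x')$ on edges before $I$, with $(y,y')=(x',x)$ on edges after $I$, and with*

$$U(y)+U(y')\ge U(x)+U(x')-(\Delta_{H_1}+\Delta_{H_2})/L.$$

*Proof.* In each $H_i$, choose a slot $t_i$ whose processors have total $\Delta_j$ at most $\Delta_{H_i}/L$.

*Cutting.* Call edges before $I$ *early* and edges after $I$ *late*. Decompose $x'-x$. A *forward crossing* is a segment of a path or cycle that starts with an early edge, ends with a late edge, and has all other edges in $I$. A *backward crossing* runs from late to early in the same way.

The slots of consecutive edges differ by at most one. Each crossing therefore has an interior processor in every slot of $I$. Distinct crossings of one path or cycle have disjoint interiors.

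Cut each forward crossing at one processor in slot $t_1$, and each backward crossing at one processor in slot $t_2$. No resulting piece has both an early and a late edge. Transfer all pieces that contain a late edge, and call the result $(y,y')$. These flows have the required values outside $I$.

Apart from the contributions of cuts, all node totals remain between their original values. In particular, all source and edge constraints hold. At a forward cut, only the piece *starting* there is transferred. If $z_j$ is the total weight cut at a processor $j$ of $H_1$, it follows that

$$0\le G_j(y)\le C_j-z_j,\qquad G_j(y')\le C_j+z_j.$$

The same holds in $H_2$ with $y$ and $y'$ interchanged.

*Repair.* Keep all flows outside $H_1$ fixed. They leave supplies $d$ for $y$ and $d'$ for $y'$, both between $d^-$ and $d^+$. On $H_1$, replace the two flows by optimizers for $(d,C)$ and $(d',C)$. The total saving falls by at most

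$$\big[V(d',C+z)-V(d',C)\big]-\big[V(d,C)-V(d,C-z)\big].\tag{3}$$

In each bracket, raise the capacities one coordinate at a time. In the first, the increment for $j$ starts from capacities at least $C-z_j\mathbf 1_j$, so Lemma 1(a) bounds it above by $\mu_j^+(z_j)$. In the second, it starts from capacities at most $C-z_j\mathbf 1_j$, so it is at least $\mu_j^-(z_j)$.

Since $z$ is supported on slot $t_1$, (2) bounds (3) by $\Delta_{H_1}/L$. This repair leaves the flows in $H_2$ unchanged and preserves all source constraints. Repairing $H_2$ in the same way completes the proof. ∎

The bound in Lemma 2 does not depend on $x$ or $x'$. It therefore applies to schedules chosen after the costs are seen.

**Lemma 3 (Expected boundary influence).** *For every block, $\mathbb E\Delta_H\le\omega\,(D_H+WB_H)$.*

*Proof.* We first show that, for $0\le a\le b\le f$,

$$\int_a^bF_j(s)\,ds\le\omega\big[\Pr(c_j<b)+W\Pr(a<c_j<b)\big].\tag{4}$$

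We may assume $a<b$ and $P=\Pr(c_j<b)>0$. For $k\ge0$, put $P_k=P(1+1/W)^{-k}$ and

$$E_k=\{s\in[a,b):P_{k+1}<F_j(s)\le P_k\}.$$

Any two points of $E_k$ bound a $(1/W)$-gap, so $E_k$ has length at most $\omega$. It is empty unless $P_k\ge F_j(a)$. Since $P_k=W(P_{k-1}-P_k)$ for $k\ge1$, the relevant $P_k$ sum to at most $P+W(P-F_j(a))$. This proves (4).

Now fix $j$ and condition on all other costs. Let $\Phi^\pm(g)$ be the optimal saving under $d^\pm$ when $j$ has capacity $g$ and cost zero. These functions are concave and piecewise linear, and they do not depend on $c_j$. Their slopes satisfy

$$0\le\nu^-(g)\le\nu^+(g)\le f.$$

The middle inequality is Lemma 1(a). The last holds because removing a unit of flow loses at most $f$.

Restoring the cost $c_j\ge0$ gives $V(d^\pm,C)=\max_{0\le g\le C_j}[\Phi^\pm(g)-c_jg]$. The load of $j$ in any optimal flow attains this maximum. Hence

$$\mu_j^\pm(C_j)=\int_0^{C_j}(\nu^\pm(g)-c_j)^+\,dg.$$

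Since $\mathbb E(\nu-c_j)^+=\int_0^\nu F_j$, applying (4) for each $g$ yields

$$\mathbb E\Delta_j\le\omega\,\mathbb E\Big[\big|\{g:c_j<\nu^+(g)\}\big|+W\big|\{g:\nu^-(g)<c_j<\nu^+(g)\}\big|\Big],$$

where $|\cdot|$ denotes length within $[0,C_j]$.

For every realization of all the costs, take $x^\pm$ from Lemma 1(b). The first set lies in $[0,G_j(x^+)]$, and the second lies between $G_j(x^-)$ and $G_j(x^+)$. Summed over $j$, their lengths are at most $D_H$ and $B_H$, respectively. ∎

**Completing the proof.** Fix the shift, let $x^k$ be plan $k$, and put $y^0=x^*$. Suppose $y^{k-1}$ agrees with the policy through epoch $k-1$. Apply Lemma 2 to $(x^k,y^{k-1})$ in epoch $k+1$.

The resulting $y'$ agrees with the policy through epoch $k-1$ and vanishes after epoch $k+1$. It is thus a candidate for plan $k$, so $U(y')\le U(x^k)$. The schedule $y^k=y$ agrees with the policy through epoch $k$, and

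$$U(y^k)\ge U(y^{k-1})-(\Delta_{H_1}+\Delta_{H_2})/L.$$

Summing over $k$ bounds the policy's excess cost by $\sum_H\Delta_H/L$.

Under the random shift, each slot ends a block with probability $1/L$. Therefore

$$\mathbb E\sum_HD_H\le(1+1/L)D_{\rm tot},\qquad \mathbb E\sum_HB_H\le2D_{\rm tot}/L.$$

Lemma 3 now gives the first bound of the theorem. The second follows from $W\le4L+3$ and $(4L+3)(9L+7)\le112L^2$. ∎

### B. Proof of Theorem 2

Put $K=W+1$, $u=F(a)$ and $\eta=\Pr(a<c<b)$. We first show that

$$\eta\le\frac{u^2}{4K}\quad\Longrightarrow\quad R_F(W)\ge\frac{u(b-a)}{8(W+2)}.\tag{5}$$

**Construction.** Take $n$ fully connected devices with free, uncapacitated links, and number the slots $0,\dots,K$. Every source has data $u$. Processor capacities are zero in slot $0$ and one afterwards.

The discard cost is $p=(a+b)/2$ in slot $0$, $f$ in slots $1,\dots,W$, and $\theta$ in slot $K$. We choose $\theta$ uniformly from $\{a,b\}$. Write $h=\mathbb E[c\,\mathbf 1\{c\le a\}]$. All costs below are per device.

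**Any policy.** Let $r$ be the amount per device discarded in slot $0$. It is independent of $\theta$. Every other unit is either discarded at cost at least $\theta$ or processed at cost $c_j\ge\theta-(\theta-c_j)^+$. The total cost is therefore at least

$$pr+\theta\big((K+1)u-r\big)-\frac1n\sum_j(\theta-c_j)^+,$$

where the sum covers slots $1,\dots,K$. Given $\theta$, we have $\mathbb E(\theta-c)^+\le\theta u-h+\eta(\theta-a)$. Averaging over $\theta$ cancels the terms in $r$ and leaves expected cost at least

$$Kh+pu-K\eta(b-a)/2.\tag{6}$$

**Hindsight.** Call a processor *cheap* if its cost is at most $a$. As $n\to\infty$, the cheap fraction in each slot tends to $u$. Both schedules below fill the cheap processors, at total cost $Kh$.

- If $\theta=a$, offload all data from slots $0,\dots,K-1$ evenly to the next slot's cheap processors. Discard the data of slot $K$. The cost is $Kh+au$.
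- If $\theta=b$, each cheap processor takes its own $u$ units and $1-u$ offloaded units. Sources in slot $0$ offload $u(1-u)$ and discard $u^2$. Later sources without a cheap processor offload everything, except in slot $K$, where they discard it. The cost is $Kh+pu^2+bu(1-u)$.

For finite $n$, the cheap fractions fluctuate and devices have no links to themselves. Scaling these flows down and discarding the remainder corrects both effects at expected cost $o(1)$. The expected optimum is thus at most

$$Kh+pu-u^2(b-a)/4+o(1).$$

Subtracting this from (6) leaves at least $u^2(b-a)/8-o(1)$. One of the two values of $\theta$ has at least this excess cost. Dividing by the $(K+1)u$ datapoints per device proves (5).

**General gaps.** A $(1/W)$-gap has $\eta\le u/W$. Split it at quantiles into at most $\lceil5/u\rceil\le6/u$ open intervals, each of probability at most $u^2/(5W)\le u^2/(4K)$. The longest has length at least $u(b-a)/6$, and $F\ge u$ at its left endpoint. Applying (5) to it and using $W+2\le3W/2$ proves the theorem. ∎

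### C. Proof of Theorem 3

The flow problem splits into $n$ disjoint chains. In each, source $t$ is joined to processors $t$ and $t+1$. Fix one chain and put $\beta=1/N$.

Let $o_t\in[0,1]$ be the amount offloaded in slot $t$, with $o_0=o_T=0$. Let $s_t=1+\beta-G_t\ge0$ be the idle capacity. Up to a term independent of the schedule, the cost is $\sum_t\pi_ts_t$, where the $\pi_t=1-c_t$ are i.i.d. uniform.

**Reduction to stopping.** Since $G_t\le o_{t-1}+1-o_t$, we have $o_t\le o_{t-1}+s_t-\beta$. Define

$$Q_0=0,\qquad Q_t=\min\{Q_{t-1}+s_t,\ \beta t+1\}.$$

This sequence is nondecreasing, and induction gives $Q_t\ge\beta t+o_t$. Moreover, $Q_t$ depends on no cost after slot $t+W$.

For $1\le k\le T$ and $q\in(\beta(k-1),\beta k]$, let $\tau(q)$ be the first $t$ with $Q_t\ge q$. The bounds on $Q_t$ give $k-N\le\tau(q)\le k$, and

$$\sum_t\pi_ts_t\ge\sum_t\pi_t(Q_t-Q_{t-1})\ge\int_0^{\beta T}\pi_{\tau(q)}\,dq.$$

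In hindsight, let $\tau_k$ minimize $\pi_t$ over $\max\{1,k-N\}\le t\le k$. Offload $o_t=\beta\,\#\{k>t:\tau_k\le t\}\le1$ and discard nothing. Then $s_t=\beta\,\#\{k:\tau_k=t\}\ge0$, so this schedule is feasible and has $\sum_t\pi_ts_t=\beta\sum_k\pi_{\tau_k}$. Every $k$ contributes a nonnegative amount to the policy's excess over this schedule.

**The cost of stopping.** Let $k>N$ and $M=W+1$. The window $[k-N,k]$ has $3M-1$ slots, so $\mathbb E\pi_{\tau_k}=1/(3M)$. Divide it into runs of $M$, $M$ and $M-1$ slots, with minima $m_1,m_2,m_3$.

Whether $\tau(q)$ falls in the first run is decided before any cost in the third is seen. Hence $\mathbb E\pi_{\tau(q)}\ge\mathbb E\min\{m_1,Y\}$, where

$$Y=\mathbb E[\min\{m_2,m_3\}\mid m_2]=\frac{1-(1-m_2)^M}{M}.$$

The variable $Y$ is uniform on $[0,1/M]$ and independent of $m_1$. Using $(1-s)^M\ge1-Ms+\binom M2s^2-\binom M3s^3$, we obtain

$$\mathbb E\pi_{\tau(q)}\ge\int_0^{1/M}(1-s)^M(1-Ms)\,ds\ge\frac1{3M}+\frac{\binom M2}{12M^3}-\frac{\binom M3}{20M^4}\ge\frac1{3M}+\frac{M-1}{30M^2}.$$

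Each of the $T-N$ indices $k>N$ thus contributes at least $\beta W/(30M^2)\ge1/(120M^2)$. Dividing by $T$ proves the theorem. ∎

### D. Proof of Theorem 4

**Blending.** Let $J_k$ collect the cost terms of epoch $k$, and put $\delta=\pi/(4L)$. Every plan has finite cost in its two epochs, because each processor there can use its own source.

Suppose epoch $k+1$ consists of slots $t_0+1,\dots,t_0+2L$. Let $\theta_t$ be $\delta(t-t_0)$ clipped to $[0,\pi/2]$. Given schedules $x,x'$, define on the edges leaving sources in slot $t$

$$y=x\cos^2\theta_t+x'\sin^2\theta_t,\qquad y'=x+x'-y.$$

These are schedules, since each source takes a convex combination and processors have no capacity limits. They equal $(x,x')$ before the epoch and $(x',x)$ after it.

Consider a processor in the epoch with old loads $g,g'>0$. It is fed from two consecutive slots, so its new loads are

$$g\cos^2\alpha+g'\sin^2\alpha'\quad\text{and}\quad g'\cos^2\alpha'+g\sin^2\alpha$$

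for some angles with $|\alpha-\alpha'|\le\delta$. Their sum is unchanged. By Cauchy–Schwarz, their product is at least $gg'\cos^2\delta$. The identity

$$(g^{-1/2}+g'^{-1/2})^2=\frac{g+g'}{gg'}+\frac2{\sqrt{gg'}}$$

shows that the combined error cost grows by a factor of at most $\sec\delta$. The combined linear cost is unchanged, so

$$J_{k+1}(y)+J_{k+1}(y')\le\sec\delta\,\big[J_{k+1}(x)+J_{k+1}(x')\big].\tag{7}$$

**Upper bound.** As in Appendix A, start with $y^0=x^*$ and obtain $y^k=y$ by blending $(x^k,y^{k-1})$ in epoch $k+1$. Inductively, $y^{k-1}$ equals $x^*$ from epoch $k+1$ onwards. Since $y'$ is a candidate for plan $k$, (7) gives

$$J(y^k)-J(y^{k-1})\le(\sec\delta-1)\big[J_{k+1}(x^k)+J_{k+1}(x^*)\big].$$

Let $\hat x$ be the policy's schedule. Its flows in epoch $k+1$ are a feasible way to finish plan $k$, so $J_{k+1}(x^k)\le J_{k+1}(\hat x)$. Summing over $k$ gives

$$J(\hat x)-J(x^*)\le(\sec\delta-1)\big[J(\hat x)+J(x^*)\big],$$

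which rearranges to the stated ratio.

**Lower bound.** Take two devices with free, uncapacitated links in both directions, $c_j=0$, $f_j=1$ and $T=2(W+1)$. All arrivals equal one, except that those in slot $T$ are either both $1$ or both $1/2$.

The mean supply $\bar g$ is then $1$ or $1-1/(2T)$. Offloading $t(1-\bar g)$ in each slot $t<T$ equalizes all loads, so the optimum is $2T/\sqrt{\bar g}$.

Let $g$ be a policy's mean load in the first $T/2$ slots. Its distribution is the same in both cases, so in one of them $\mathbb E(g-\bar g)^2\ge1/(16T^2)$. The mean load in the remaining slots is at most $2\bar g-g$. With $\xi=g/\bar g-1$, Jensen's inequality bounds the cost ratio below by

$$\tfrac12\big[(1+\xi)^{-1/2}+(1-\xi)^{-1/2}\big]\ge1+\tfrac38\xi^2.$$

Since $\bar g\le1$, the expected ratio in that case is at least $1+3/(128T^2)=1+3/(512(W+1)^2)$. ∎
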